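# Tame and Wild Reactions: A Complexity Dichotomy in Filtering for Stochastic Reaction Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The filtering problem for a stochastic reaction network (SRN) asks for the distribution of the hidden species given an exact trajectory of the observed ones. The filtered Markovian projection [1] reduces this problem to a low-dimensional equation, but its coefficients are conditional expectations in the full model. Whether the curse of dimensionality can be removed therefore remained open. We answer this question for mass-action reactions with at most two hidden reactant molecules. An explicit stoichiometric test divides all reaction motifs into *tame* and *wild* ones. For networks built from tame motifs, every marginal filtering probability and every projected propensity can be approximated with prescribed relative error, in time polynomial in the numbers of species and observed jumps. No assumption on mixing, coupling strength or topology is needed. In contrast, any single wild motif, added to three basic ones, can encode Bayesian inference for arbitrary Boolean circuits. Filtering one species then becomes NP-hard. If one-way functions exist, no polynomial-time filter improves on a constant guess, even for trajectories generated by the model itself. Under the learning parity with noise assumption, this already happens for first-order networks with one observed species.

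## 1 Introduction

This paper determines which reaction types allow the filtering problem for SRNs to be solved in time polynomial in the number of species. Observations are noise-free and continuous in time, and the quantity of interest is the conditional distribution of a subset of the hidden species.

The existing general methods have no such guarantee. The filtered finite state projection (FFSP) [2] uses exponentially many states, and the particle filter [3] suffers from weight degeneracy. Approximate marginal dynamics [4] are cheaper but biased. Ben Hammouda, Chupin, Münker and Tempone [1] showed that the marginal filter exactly solves the filtering equation of a smaller network, the filtered Markovian projection (FMP). They estimate its propensities with $M$ particles and prove that an $O(M^{-1/2})$ error in the propensities carries over to the filter. The dependence on the dimension is not addressed by that bound. This raises the question of when the projected propensities can be computed efficiently by any method.

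Related results cover only parts of this question. The forward problem for monomolecular networks has an explicit solution [5]. Local particle filters have dimension-free error in weakly coupled mixing models [6]. In target and particle tracking, the association of indistinguishable objects across one observation step is a matching problem [7, 8], to which the approximation of the permanent [9] applies. On the negative side, approximate inference is NP-hard in general Bayesian networks [10], and posterior sampling for diffusion models is cryptographically hard [11]. To our knowledge, no classification of reaction types by the complexity of filtering was known.

The main contributions are:

1. We prove a dichotomy that covers every family of motifs containing three basic ones (Theorem 1).
2. For tame networks, we construct a polynomial-time filter with relative error, which therefore resolves arbitrarily small tail probabilities (Corollary 4). The class contains all monomolecular networks and several nonlinear ones.
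3. We show that each wild motif is universal for Bayesian inference (Theorem 5). This gives hardness both in the worst case and for typical trajectories (Corollary 6).
4. We prove hardness for typical trajectories of a linear cascade fed by hidden splitting reactions (Theorem 7).

Several ingredients come from other fields. The filter calls the recent approximation scheme for perfect matchings in general graphs [12, 13]. Its reduction combines a world-line expansion, as used in quantum Monte Carlo, with gadgets of the kind called matchgates in [14]. The principle that a constraint without matching-like structure can copy a bit goes back to Feder [15]. The universality proof borrows heralded preparation from linear optics [16], one-time truth tables from [17], and the idea of hiding a computation in a sum from additive randomized encodings [18].

The rest of the introduction fixes the setting. Section 2 states the dichotomy, Sections 3 and 4 treat its two sides, and Section 5 gives examples. The longer proofs are in the appendices.

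### 1.1 Stochastic Reaction Networks

The state is $Z=(X,Y)$, where $X(t)\in\mathbb Z_{\ge0}^n$ is hidden and $Y(t)$ is observed. The initial state is deterministic, with $X(0)=x_0$. Reaction $j\in\{1,\dots,J\}$ consumes the hidden molecules $\alpha_j\in\mathbb Z_{\ge0}^n$, produces the hidden molecules $\beta_j\in\mathbb Z_{\ge0}^n$, and changes $Y$ by $\nu_j$. Its propensity is

$$a_j(x,y)=c_j(y)\,(x)_{\alpha_j},\qquad (x)_\alpha:=\prod_i x_i(x_i-1)\cdots(x_i-\alpha_i+1).$$

Under mass-action kinetics, $c_j(y)$ is a nonnegative rate constant times a falling factorial of $y$. Section 3 also allows arbitrary nonnegative functions $c_j$. We write $a_0=\sum_ja_j$, and $|\cdot|$ denotes the $\ell^1$ norm of a vector.

Reaction $j$ is *unobserved* if $\nu_j=0$, in which case $\alpha_j\ne\beta_j$. Throughout, networks are non-explosive and $|\alpha_j|\le2$. Accordingly, we exclude unobserved reactions with $|\alpha_j|=2$ that strictly increase each of their hidden reactants, such as $2A\to3A$, because they explode on their own.

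### 1.2 Filtering Problem

Fix a trajectory $y$ on $[0,T]$ with jump times $t_1<\dots<t_N$. Put $t_0=0$, $t_{N+1}=T$ and $\ell_k=t_{k+1}-t_k$. Let $\mathcal O_k=\{j:\nu_j=y(t_k)-y(t_{k-1})\}$.

A *history* $\omega$ specifies an ordered list of unobserved firings for each interval $(t_k,t_{k+1})$, and a reaction in $\mathcal O_k$ for each jump. Let $\Pi(\omega)$ be the product of the propensities of all these reactions at the states where they fire. Suppose that interval $k$ contains $m$ firings, and let $\lambda_0,\dots,\lambda_m$ be the successive values of $a_0$ in it. Define

$$\phi_k(u)=\exp\Big(-\lambda_0\ell_k-\sum_{r=1}^m(\lambda_r-\lambda_0)u_r\Big),\qquad \Delta_\ell=\{u\in\mathbb R^m_{\ge0}:|u|\le\ell\}.$$

Integrating the path density over the holding times gives the unnormalized filter of [2, 3]:

$$\rho(E)=\sum_{\omega\text{ ending in }E}W(\omega),\qquad W(\omega)=\Pi(\omega)\prod_{k=0}^N\int_{\Delta_{\ell_k}}\phi_k(u)\,du.\tag{1}$$

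The likelihood of $y$ is $\rho(\mathbb Z_{\ge0}^n)$, which we assume to be positive.

### 1.3 Marginal Filtering Problem

For a set $I$ of hidden species and $x'\in\mathbb Z_{\ge0}^I$, let $E=\{x:x_I=x'\}$. The marginal filter and the FMP propensities of [1] are

$$\pi'_y(x',T)=\frac{\rho(E)}{\rho(\mathbb Z_{\ge0}^n)},\qquad \tilde a_j(x',T)=\frac{\sum_{x\in E}a_j(x,y(T))\,\rho(\{x\})}{\rho(E)}.\tag{2}$$

The second quantity is defined when $\rho(E)>0$.

The times $t_k$ and the values $c_j(y(t_k))$ are given as rational numbers. The *size* $s\ge2$ of an instance is an integer bounding its bit length and each of

$$n,\quad J,\quad N+1,\quad T,\quad c_j(y(t_k)),\quad |x_0|,\quad |x'|,\quad |\beta_j|.$$

When the trajectory is drawn from the model, an algorithm may read polynomially many digits of each jump time. Distances between probability laws are in total variation.

## 2 The Dichotomy

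Motifs record what reactions do to the hidden species and which reactions look alike to the observer. An *unobserved motif* is the pair $(\alpha_j,\beta_j)$ of an unobserved reaction. An *observed motif* is a set $\{(\alpha_j,\beta_j):\nu_j=\nu\}$ with $\nu\ne0$. Motifs are taken up to renaming the hidden species. The *distance* between two pairs is $|\alpha-\alpha'|+|\beta-\beta'|$.

**Definition.** A motif is *tame* if both of the following hold. Otherwise it is *wild*.

- **(T1)** None of its pairs has two different species as reactants.
- **(T2)** If it is unobserved, then $|\alpha|+|\beta|\le2$. If it is observed, then any two of its pairs are at distance at most $2$.

| | Tame | Wild |
|---|---|---|
| Unobserved | Exactly $\emptyset\to A$, $A\to\emptyset$, $A\to B$, $\emptyset\to A+B$, $\emptyset\to2A$, $2A\to\emptyset$ | All others, e.g., $A\to A+B$, $A\to2A$, $A+B\to\emptyset$, $2A\to A$, $\emptyset\to3A$ |
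| Observed | E.g., one pair with reactants $\emptyset$, $A$ or $2A$ and any products; $\{A_1\to\emptyset,\dots,A_r\to\emptyset\}$; $\{A\to B,\ A\to C\}$ | E.g., $\{A+B\to\emptyset\}$; $\{A\to A,\ B\to B\}$ |

*Table 1: Tame and wild motifs. Only hidden species are shown.*

For a family $\mathcal M$ of motifs, let $\mathrm{Net}(\mathcal M)$ be the class of mass-action networks whose motifs all lie in $\mathcal M$. Rate constants may vanish, and observed species may appear freely in reactions. The *basic motifs* are the unobserved motif $A\to B$ and the observed motifs $\{\emptyset\to\emptyset\}$ and $\{A\to\emptyset\}$. All three occur in monomolecular networks.

**Theorem 1 (Dichotomy for SRN filtering).** *Let $\mathcal M$ contain the basic motifs.*

*(i) If every motif in $\mathcal M$ is tame, then $\pi'_y(x',T)$ and $\tilde a_j(x',T)$ can be approximated on $\mathrm{Net}(\mathcal M)$ with relative error $\varepsilon$ and failure probability $\delta$, in time polynomial in $s$, $1/\varepsilon$ and $\log(1/\delta)$.*

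*(ii) Otherwise, approximating $\pi'_y(1,T)$ for a single hidden species with additive error $1/3$ is NP-hard on $\mathrm{Net}(\mathcal M)$. If one-way functions exist, there is also a sequence of networks in $\mathrm{Net}(\mathcal M)$ on which every randomized polynomial-time estimator $\hat\pi$ satisfies*

$$\mathbb E\,\big|\hat\pi(Y)-\pi'_Y(1,T)\big|\ge\tfrac12-o(1),\tag{3}$$

*where $Y$ is generated by the network.*

*Proof.* Part (i) follows from Corollary 4, and part (ii) is Corollary 6. ∎

The bound (3) is optimal, because the constant estimate $1/2$ has error at most $1/2$.

## 3 The Matching Filter for Tame Networks

This section approximates (1) by a sum over matchings of a graph of polynomial size. The state space is never enumerated.

A *gate* is a nonempty finite set of pairs $(\alpha,\beta)$ with positive rational weights, any two at distance at most $2$. A *layer* consists of a list of gates and a vector $q\in\mathbb Q_{\ge0}^n$. Its kernel is

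$$\mathcal L(x,u)=\sum c\,(x)_\alpha\,q^{x-\alpha}\,\mathbf 1\{u=x-\alpha+\beta\},\qquad 0^0:=1.$$

The sum runs over the choices of one pair from each gate with $\alpha\le x$. Here $(\alpha,\beta)$ is the sum of the chosen pairs, and $c$ is the product of their weights. Unless specified, $q_i=1$.

For a graph $\mathcal G$ with nonnegative weights on edges and vertices, let

$$\mathrm{Match}(\mathcal G)=\sum_{\text{matchings }\mu}\ \prod_{e\in\mu}w_e\prod_{v\text{ not covered by }\mu}w_v.$$

**Theorem 2 (Matching representation).** *Given layers $\mathcal L_1,\dots,\mathcal L_r$, with the pairs written in unary, one can construct in polynomial time a graph $\mathcal G$ such that*

$$\sum_u(\mathcal L_1\cdots\mathcal L_r)(0,u)=\mathrm{Match}(\mathcal G).$$

*This number can be approximated with relative error $\varepsilon$ and failure probability $\delta$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.*

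*Proof.* See Appendix A. ∎

To apply this theorem, divide each interval of positive length into $G\ge6s^2$ steps of length $h=\ell_k/G$. With $c=c_j(y(t_k))$, approximate the probability that reaction $j$ does not fire in one step by

$$d_j(x)=\begin{cases}1-hc,&\alpha_j=0,\\ (1-hc)^{x_i},&\alpha_j=e_i,\\ (L)_{x_i}/L^{x_i},&\alpha_j=2e_i,\end{cases}\qquad L=\Big\lfloor\frac1{2hc+G^{-2}}\Big\rfloor\le G^2.\tag{4}$$

By (T1), there are no other cases.

Each $d_j$ is the diagonal kernel of a layer. The first case uses one gate $\{(0,0)\}$ with weight $1-hc$, and the second uses $q_i=1-hc$. For the third, set $q_i=0$ and take $L$ gates, each containing $(0,0)$ with weight $1$ and $(e_i,e_i)$ with weight $1/L$. Every molecule of species $i$ must then pass through a gate of its own, which has total weight $(L)_{x_i}/L^{x_i}$.

**Algorithm 1: Matching filter**

1. Start with a layer containing the gate $\{(0,x_0)\}$ of weight $1$.
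2. For $k=0,\dots,N$:
   - If $\ell_k>0$, repeat the following step $G$ times. For each $j$ in turn, append the layer $d_j$. If $j$ is unobserved, follow it with a layer whose gate contains $(0,0)$ with weight $1$ and $(\alpha_j,\beta_j)$ with weight $hc_j(y(t_k))$.
   - If $k<N$, append a layer whose gate contains the pairs $(\alpha_j,\beta_j)$, $j\in\mathcal O_{k+1}$, with weights $c_j(y(t_k))$.
3. Append a layer with the gate $\{(x',0)\}$ of weight $1/x'!$ and with $q_i=0$ for $i\in I$. This imposes $x_I=x'$.
4. Estimate the total weight $\rho^G(E)$ of these layers by Theorem 2.
5. Repeat with $I=\emptyset$ and return the ratio of the two estimates.

Pairs of weight zero are omitted, and equal pairs are merged by adding their weights. Condition (T2) ensures that all sets in step 2 are gates.

### 3.1 Error Analysis

Both terms of the ratio (2) can be exponentially small. An additive bound on the discretization error is therefore not sufficient.

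**Theorem 3 (Relative discretization error).** *There is a polynomial $P$ such that, for every tame instance of size $s$, every $\varepsilon\in(0,1)$ and every $G\ge P(s,\log(1/\varepsilon))/\varepsilon$,*

$$|\rho^G(E)-\rho(E)|\le\varepsilon\,\rho(E).$$

*Proof.* See Appendix B. ∎

**Corollary 4 (Polynomial-time filtering).** *For tame networks, the likelihood and both quantities in (2) can be approximated with relative error $\varepsilon$ and failure probability $\delta$, in time polynomial in $s$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Theorems 2 and 3 approximate $\rho(E)$ for every $I$, including $I=\emptyset$. The numerator of $\tilde a_j$ is obtained by inserting at time $T$ one more jump, with the single pair $(\alpha_j,\alpha_j)$ of weight $c_j(y(T))$, and leaving $a_0$ unchanged. The proof of Theorem 3 uses no relation between the jump gates and $a_0$, so it applies to this numerator too. ∎

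**Remark.** The set $I$ may contain all hidden species, and the propensities need not be bounded. The degree of the polynomial is large and has not been optimized.

## 4 Universality of Wild Motifs

The next theorem shows that a wild motif can evaluate a circuit on hidden random inputs while revealing only selected outputs.

**Theorem 5 (Universality).** *Let $\mathcal M$ contain the basic motifs and a wild motif. Let $f:\{0,1\}^k\to\{0,1\}^l$ and $g:\{0,1\}^k\to\{0,1\}$ be given by a circuit of size $F\ge k+l$. Let $\xi$ be uniform on $\{0,1\}^k$, and let $\eta\in(0,1/2)$.*

*(a) In time polynomial in $F$ and $1/\eta$, one can construct a network in $\mathrm{Net}(\mathcal M)$, a horizon $T$ and a hidden species $X_1$ such that*

$$\big(X_1(T),\ \mathrm{Dec}(Y),\ Y\big)\quad\text{is within }\eta\text{ of}\quad\big(g(\xi),\ f(\xi),\ \mathrm{Sim}(f(\xi))\big).$$

*Here $\mathrm{Dec}$ is a polynomial-time map, and $\mathrm{Sim}$ is a randomized polynomial-time map.*

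*(b) Given $v$ in the range of $f$, one can construct in time polynomial in $F$ and $\log(1/\eta)$ a network in $\mathrm{Net}(\mathcal M)$ and a trajectory $y$ of positive likelihood such that the marginal filter of a hidden species $X_1$ satisfies*

$$\big|\pi'_y(1,T)-\mathbb P(g(\xi)=1\mid f(\xi)=v)\big|\le\eta.$$

*In both parts, the rates, the horizon, the initial copy numbers and the number of jumps obey the same polynomial bounds.*

*Proof.* See Appendix C. ∎

**Corollary 6 (Hardness).** *Theorem 1(ii) holds.*

*Proof.* Let $\varphi$ be a Boolean formula in $k$ variables. Take uniform inputs $b\in\{0,1\}$, $\xi\in\{0,1\}^k$ and $\zeta\in\{0,1\}^{k+3}$, and put $g=b$. Let $f=1$ exactly when either $b=1$ and $\varphi(\xi)$ is true, or $b=0$ and $\zeta=0$. Then $\mathbb P(g=1\mid f=1)$ is zero if $\varphi$ is unsatisfiable, and at least $8/9$ otherwise. Theorem 5(b) with $\eta=1/20$ gives NP-hardness.

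If one-way functions exist, there is a polynomial-time map $\Phi:\{0,1\}^k\to\{0,1\}^{2k}$ whose output on a uniform seed is computationally indistinguishable from uniform [19]. Put $g=b$. Let $f=\Phi(\xi)$ if $b=1$, and let $f$ be an independent uniform string if $b=0$. Apply Theorem 5(a) with $\eta=1/k$, and write $\chi=\mathbf 1\{X_1(T)=1\}$ and $\pi=\pi'_Y(1,T)$.

Checking whether $\mathrm{Dec}(Y)$ lies in the range of $\Phi$ predicts $\chi$ with error probability $o(1)$. The Bayes error is no larger, so

$$\mathbb E|\pi-\chi|=2\,\mathbb E[\pi(1-\pi)]\le2\,\mathbb E\min(\pi,1-\pi)=o(1).$$

We may assume that $\hat\pi\in[0,1]$. With $\psi=\hat\pi(\mathrm{Sim}(f))$,

$$\mathbb E|\hat\pi(Y)-\chi|=\tfrac12-\tfrac12\big(\mathbb E[\psi\mid b=1]-\mathbb E[\psi\mid b=0]\big)+o(1).$$

The difference in parentheses is $o(1)$ by indistinguishability. The triangle inequality gives (3). ∎

In these networks, $X_1$ takes at most five values, so the projected equation of [1] has at most five states. Nevertheless, (3) applies to the projection filters of [1] whenever they run in polynomial time. For a wild motif, the projection moves the difficulty into the propensities.

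The proof of Theorem 5 lets observed species catalyze hidden reactions. Under a more specific assumption, no feedback or nonlinearity is needed. We use the following standard form of *learning parity with noise* (LPN); see [20]. Let $m=\lceil0.9k\rceil$, let $\mathbf H$ be a uniform binary $m\times k$ matrix, and let $e$ have independent Bernoulli$(1/4)$ entries. The assumption is that $(\mathbf H,\mathbf He\bmod2)$ is computationally indistinguishable from $\mathbf H$ paired with an independent uniform vector.

**Theorem 7 (First-order networks).** *Assume LPN. There is an efficiently samplable sequence of random networks of polynomial size for which (3) holds, with the expectation also taken over the network. All rate constants equal $1$. There is one observed species, which occurs only in a reaction $C_1\to Y$. All other reactions have the form $A\to B$, $A\to\emptyset$ or $A\to B+C$.*

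*Proof.* See Appendix D. ∎

## 5 Examples

### 5.1 Linear Cascade

The cascade studied in [1] is monomolecular. In a monomolecular network, each observed motif is contained in $\{\emptyset\to\emptyset,\ A_i\to\emptyset\}_i$ or in $\{\emptyset\to\emptyset,\ \emptyset\to A_i\}_i$. Such a network is therefore tame for every choice of observed species. Corollary 4 gives any marginal probability at polynomial cost, whereas the FFSP reference solution in [1] uses $11^{d-1}$ states for $d$ species. Cycles and branching pathways do not affect this conclusion.

### 5.2 Bistable Gene Expression Network

In the gene network of [1], the proteins are observed. Translation then has the tame motif $\{\mathrm{mRNA}\to\mathrm{mRNA}\}$, and repression is a conversion whose rate depends on $y$. The only wild motif is transcription, $G^*\to G^*+\mathrm{mRNA}$. Thus an efficient method for large networks with hidden transcription must use more than their reaction types, for example conditional independence between genes.

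### 5.3 Enzymatic Pathways

Consider reactions $E_r+S_r\leftrightarrow C_r\to E_r+P_r$, where the free enzymes are observed and products may serve as substrates of other enzymes. The motifs $\{S\to C\}$ and $\{C\to S,\ C\to P\}$ are tame, so every such pathway can be filtered in polynomial time. An enzyme with two competing substrates produces the motif $\{S\to C,\ S'\to C'\}$, which is wild.

## 6 Conclusions

At the level of reaction motifs, conditions (T1) and (T2) decide whether the curse of dimensionality in SRN filtering can be removed. When they hold, the marginal filter and the FMP propensities admit polynomial-time approximations with relative error. When one motif violates them, filtering contains general Bayesian inference, even on typical data.

Three questions remain. The matching filter is a complexity result, and a practical implementation would need a much smaller graph. Reactions with three or more hidden reactant molecules are not classified here. Finally, restrictions on the topology may restore tractability for wild motifs such as transcription.

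## Appendix A. Proof of Theorem 2

**Ports.** For each species $i$, give a gate $\max\alpha_i$ input ports and $\max\beta_i$ output ports, with the maxima taken over its pairs. A pair *uses* the first $\alpha_i$ input ports and the first $\beta_i$ output ports. The distance between two pairs equals the size of the symmetric difference of their port sets.

Identify each molecule with the output port that produced it. The factor $(x)_\alpha$ counts the assignments of distinct molecules to the used input ports of a layer. Hence the sum in the theorem runs over the following data:

- one pair from each gate;
- an injection from the used input ports to used output ports of the same species in earlier layers.

Each term is the product of the weights of the chosen pairs and of a factor $q_i$ for each layer that a molecule of species $i$ passes untouched.

Make each port a vertex. Join each output port of species $i$ to every input port of that species in a later layer. The edge weight is the product of $q_i$ over the layers strictly between them. An output port has vertex weight equal to the product of $q_i$ over all later layers, and an input port has vertex weight zero.

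It remains to build, for each gate, a gadget whose matchings select one pair with the correct weight and cover exactly the unused ports.

**The gadget.** Fix a reference pair, with port set $P_0$ and weight $c_0$. For $v\in P_0$, put $\hat v=v$. For every other port $v$, add a vertex $\hat v$ of weight zero and an edge $v\hat v$ of weight one. Add a vertex $*$ of weight one and an isolated vertex of weight $c_0$.

For any other pair, with port set $P$ and weight $c$, the set $P\triangle P_0$ is $\{v,v'\}$ or $\{v\}$. Add the *selection edge* $\hat v\hat v'$ or $\hat v*$, respectively, with weight $c/c_0$.

Any two selection edges share a vertex, since otherwise their pairs would be at distance at least $3$. A matching therefore contains at most one of them. This selects a pair, namely the reference pair if no selection edge is present. Let $P$ be its port set.

A port $v\in P_0$ is covered inside the gadget exactly when $v\notin P$. For $v\notin P_0$, the vertex $\hat v$ must be covered, so the edge $v\hat v$ is present exactly when $v\notin P$. The weight is $c$, as required. This proves the identity.

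**Approximation.** We use the following result of OpenAI [12], also proved in [13, Theorem 1.1]. The number of perfect matchings of a finite simple graph can be approximated with relative error $\varepsilon$ and failure probability $\delta$, in time polynomial in the graph size, $1/\varepsilon$ and $\log(1/\delta)$.

To remove vertex weights, add $r$ new vertices and join each of them to every old vertex $v$ with weight $w_v$. The weighted sum of perfect matchings is then $r!$ times the contribution to $\mathrm{Match}(\mathcal G)$ of matchings with $r$ uncovered vertices. It suffices to approximate this for each $r$.

To remove edge weights, delete edges of weight zero and clear denominators. For an edge $uv$ of integer weight $w$, take a directed acyclic graph with $O(1+\log w)$ nodes and exactly $w$ source-to-sink paths. Split every node into adjacent entry and exit vertices, and let each arc join the exit of its tail to the entry of its head. Replace $uv$ by this graph, joining $u$ to the entry of the source and $v$ to the exit of the sink. The new vertices can be perfectly matched in $w$ ways using both $u$ and $v$, in one way using neither, and in no way using only one. ∎

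For monomolecular networks, the graph produced by Algorithm 1 is bipartite. Adding the $r$ new vertices separately on each side then allows [9] to replace [12, 13].

## Appendix B. Proof of Theorem 3

A *placement* of a history $\omega$ assigns its unobserved firings, in order, to the corresponding layers of Algorithm 1. Let $W^G(\omega)$ be the total weight of its placements. Then $\rho^G(E)=\sum_\omega W^G(\omega)$, summed over histories ending in $E$. If $\rho(E)=0$, then also $\rho^G(E)=0$. Assume from now on that $\rho(E)>0$.

Call an unobserved firing with $\alpha_j=0$ a *birth*. By (T2), only births and observed jumps can increase $|x|$. A history with at most $b$ births therefore satisfies

$$|x|\le H(b):=2s^2+2b,\qquad a_0\le(sH(b))^2\tag{5}$$

at all times.

**Step 1: A lower bound on $\rho(E)$.** Take a history of positive weight ending in $E$, and choose which individual molecules each reaction consumes. Form a graph whose edges are the molecules, directed from producer to consumer. Its nodes are:

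- the unobserved firings;
- one *anchor* for each initial molecule, for each reactant and each product of an observed jump, and for each molecule of a species in $I$ at time $T$;
- one free end for each other molecule at time $T$.

Anchors and free ends have degree one. Firings have degree at most two by (T2). The graph is thus a union of paths and cycles. Delete all components without an anchor, which leaves $O(s^2)$ paths.

Call the initial time, each interval and each jump an *epoch*. Traverse a path, and tag each molecule with its species, its direction of traversal and the epoch of its producer. If two molecules have the same tag, delete the part of the path between them and merge them into one molecule. The remaining producer and the remaining consumer are in a compatible order of epochs, because the two original producers had the same epoch. After repeating this operation, each path has $O(s^2)$ edges.

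The resulting graph is a forest. Hence the firings in each interval can be ordered so that every molecule is produced before it is consumed. All anchors remain attached, and every firing stays in its original interval. We obtain a history of positive weight that ends in $E$ and has $m=O(s^4)$ unobserved firings.

Its propensities are at least $2^{-s}$, and the product of its simplex volumes is at least $2^{-2sm}/m!$. By (5), the product of its integrands is at least $\exp(-s^3H(m)^2)$. Therefore, for an absolute constant $C$,

$$\rho(E)\ge\exp(-Cs^{11}).\tag{6}$$

**Step 2: Long histories.** Since $(L)_x/L^x\le\exp(-x(x-1)/(2L))$ and $1/L\ge2hc$, definition (4) gives

$$0\le d_j(x)\le e^{-ha_j(x)}\quad\text{for all }x.$$

The two layers of an unobserved reaction thus have total mass $d_j(1+ha_j)\le1$, and the firing has mass at most $ha_j$.

Divide each jump kernel by its row sum, where this is nonzero. Both $W$ and $W^G$ then become laws of killed Markov processes. By (5), undoing this normalization multiplies the weight of a history with $b$ births by at most $(sH(b))^{2s}$.

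A counting process whose conditional intensity is bounded by a deterministic function with integral $\Lambda$ has at least $m$ points with probability at most $\Lambda^m/m!$. The same holds in discrete time, by a union bound over sets of $m$ slots. Apply this first to the births, with $\Lambda=s^3$. Then apply it to all unobserved firings, stopped when the number of births exceeds a threshold $b^*$.

Under either $W$ or $W^G$, histories with at least $m^*$ unobserved firings consequently have total weight at most

$$\sum_{b>b^*}(sH(b))^{2s}\frac{s^{3b}}{b!}+(sH(b^*))^{2s}\frac{\big(s^3H(b^*)^2\big)^{m^*}}{m^*!}.$$

Choose first $b^*$ and then $m^*$, both polynomial in $s$ and $\log(1/\varepsilon)$, so that this is at most $(\varepsilon/4)\exp(-Cs^{11})$. By (6), it is then at most $\varepsilon\rho(E)/4$. These choices do not depend on $G$.

**Step 3: Short histories.** Let $\omega$ have fewer than $m^*$ unobserved firings. Put $H=H(m^*)$ and $B=(sH)^2$, and take $G\ge12s^2H$. In (4), we have $1/L=2hc+O(s^4/G^2)$ and $H/L\le1/2$. Expanding the logarithms gives

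$$\log d_j(x)=-ha_j(x)+O(s^4H^3/G^2)\quad\text{for }|x|\le H.$$

There are at most $s^2G$ such layers. Replacing all $d_j$ by $e^{-ha_j}$ thus changes $\log W^G(\omega)$ by $O(s^6H^3/G)$.

Consider interval $k$, of length $\ell=Gh$, with $m$ firings placed in steps $\sigma_1\le\dots\le\sigma_m$. Put $\sigma_{m+1}=G+1$ and $g_r=\sigma_{r+1}-\sigma_r$. The vector $g$ determines the placement. Every placement has $g\ge0$ and $|g|\le G$. Conversely, every integer vector with $g\ge\mathbf 1$ and $|g|\le G$ comes from a placement.

The state changes in at most $m$ steps. Apart from the factor $\Pi(\omega)$, the weight of the placement is therefore

$$h^m\phi_k(hg)\,e^{O(mhB)}.$$

The function $\log\phi_k$ is $B$-Lipschitz on $\mathbb R^m$. Hence the sum over placements equals $e^{O(mhB)}\int_U\phi_k$, where $U$ is the union of the cubes $hg+[0,h)^m$. Moreover,

$$h\mathbf 1+\Delta_{\ell-mh}\subset U\subset\Delta_{\ell+mh}.$$

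Each bounding simplex is the image of $\Delta_\ell$ under an affine map that has Jacobian $(1\mp m/G)^m$ and moves points by at most $2mh$. It follows that

$$\int_U\phi_k=e^{O(m^2/G+mhB)}\int_{\Delta_\ell}\phi_k.$$

Multiplying over the intervals gives $W^G(\omega)=W(\omega)\exp(O(s^6H^3/G))$, uniformly over short histories.

If $G$ is at least a sufficiently large constant multiple of $s^6H^3/\varepsilon$, the short histories contribute an error of at most $\varepsilon\rho(E)/2$. Adding the two tails from Step 2 proves the theorem. ∎

## Appendix C. Proof of Theorem 5

Constants in this appendix depend only on the wild motif.

### C.1 Programs

A *program* is a finite acyclic graph of control states. Each state is an observed species, and exactly one control molecule is present. Different exits of a state lead to different states, so an observed jump identifies the exit taken. A *register* is a hidden species whose copy number stores a bit. Fix a positive integer $\Gamma$. There are three instructions.

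**Move.** The reactions are $Q+A\to Q+B$, $Q+A\to Q+C$ and $Q\to Q'$, with rate constants $\Gamma p$, $\Gamma(1-p)$ and $1$. For $p=1$, this merges $A$ into $B$. If $A$ is a fresh species with one initial molecule, it tosses a *coin*. In all our programs, the source of a move holds at most four molecules.

**Probe.** The reactions are $Q+A\to Q'$ and $Q\to Q''$, with rate constants $\Gamma$ and $1$. Probing repeatedly until the second exit is taken, up to a prescribed limit, *counts* the molecules of $A$ and removes them. The *test* $[A=r]$ uses at most $r+1$ probes. To count or test a sum, first merge its terms into a fresh species.

**Motif stage.** This is a chain $Q_1\to\dots\to Q_\Gamma\to Q'$ with rate constants $\Gamma$. Its states switch on reactions of the wild motif, as specified below. Pairs of that motif that are not mentioned get rate constant zero.

Moves and probes use only basic motifs, so every program lies in $\mathrm{Net}(\mathcal M)$.

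In the *ideal* version of a program, a move is completed instantly if its exit occurs too early, and the second exit of a probe is disabled while $A$ is nonempty. A program with $S$ instructions can be coupled to its ideal version with failure probability $O(S/\Gamma)$.

In the ideal version, the duration of a move is independent of the hidden state. The holding times of a completed count depend on the hidden state only through the value returned. A successful test therefore acts on the filter exactly by conditioning on the tested event.

### C.2 A Shared Hidden Bit

Let $\epsilon=2^{-\kappa}$ with an integer $\kappa\ge1$. Call a motif stage *punctual* if it ends at the end of its chain after a time in $[1-\epsilon,1+\epsilon]$, or through an observed wild reaction after a time at most $1+\epsilon$. By Chebyshev's inequality, this fails with probability at most $1/(\Gamma\epsilon^2)$.

**Lemma 8.** *There are $D\ge3$ and $\mathbf v\in\{0,1\}^D$ with the following property. For all $\kappa$ and $\Gamma$, one can construct in polynomial time a program with $O(1)$ instructions, one motif stage, $D$ output registers and rate constants $O(\Gamma+\kappa)$. Its ideal version satisfies:*

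*(i) Given any successful and punctual observed trajectory, the registers are within $O(\epsilon)$ of the uniform law on $\{\mathbf v,\mathbf 1-\mathbf v\}$.*

*(ii) If $\Gamma\ge2\epsilon^{-2}$, the program succeeds with probability at least $\epsilon^{O(1)}$.*

*Proof.* We will choose two input–output pairs $p^0=(x^0,u^0)$ and $p^1=(x^1,u^1)$ at distance $D\ge3$, and positive numbers $w_i,z_i$. The program runs as follows, where $i$ ranges over the species involved.

1. Start with $\min(x_i^0,x_i^1)$ molecules of species $i$. Toss $|x_i^0-x_i^1|$ coins. Each sends its molecule to species $i$ with probability $w_i/(1+w_i)$, and otherwise to its own output register.
2. Run the motif stage.
3. Toss $|u_i^0-u_i^1|$ coins. Each sends its molecule to its own output register with probability $z_i/(1+z_i)$, and otherwise to species $i$.
4. Test whether species $i$ has exactly $\max(u_i^0,u_i^1)$ molecules.

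The program succeeds if the stage does not fail and all tests pass.

Let $x$ and $u$ be the states before and after the stage. Let $K(x,u)$ be the joint likelihood of $u$ and the observed passage through the stage, given $x$. We omit the factors from the clock reactions, which do not depend on $x$ or $u$.

On success, the pattern of the $D$ registers determines a point $(x,u)$ in the box with opposite corners $p^0$ and $p^1$. Indeed, $u_i-\min(u_i^0,u_i^1)$ equals the number of occupied registers of species $i$ from step 3. The conditional probability of the pattern is proportional to

$$K(x,u)\,w^xz^u.\tag{7}$$

The two corners correspond to one pattern each, and these patterns are complementary. It thus suffices to make their weights equal up to a factor $1+O(\epsilon)$, and all other weights smaller by a factor $O(\epsilon)$. Let $\tau$ be the duration of the stage. Every wild motif falls into one of three cases.

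*Case 1: an unobserved pair with $|\alpha|+|\beta|\ge3$.* Add the reactions $Q_r+\alpha\to Q_r+\beta$ with rate constant $1$. Take $p^0=(0,0)$ and $p^1=(\alpha,\beta)$. Then

$$K(p^0)=e^{-\tau(0)_\alpha},\qquad K(p^1)=\alpha!\int_0^\tau e^{-\alpha!\,t-(\beta)_\alpha(\tau-t)}\,dt.$$

Both are positive and Lipschitz for $\tau\in[1/2,3/2]$.

An input $x\le\alpha$ can react only if $x=\alpha$. A second firing requires $\beta\ge\alpha$, and then the output leaves the box. Every other point of the box with $K>0$ therefore has the form $(x,x)$ with $x\ne0$.

Choose $i_0$ with $\beta_{i_0}\ne\alpha_{i_0}$. Put $z_i=1$ for $i\ne i_0$, and $w_i=\epsilon/z_i$ for all $i$. The points $(x,x)$ with $x\ne0$ now have weight at most $\epsilon$. The weight of $p^1$ is

$$K(p^1)\,\epsilon^{|\alpha|}\,z_{i_0}^{\beta_{i_0}-\alpha_{i_0}}.$$

Choose a rational $z_{i_0}$ with $O(\kappa)$ bits that makes this equal to $(1+O(\epsilon))K(p^0)$ at $\tau=1$. By punctuality, the same estimate holds at the actual $\tau$.

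*Case 2: a pair with reactants $A+B$ that is observed, or is unobserved with $\beta=0$.* Add $Q_r+A+B\to Q_{\rm fail}+\beta$ or $Q_r+A+B\to Q_r$, respectively, with rate constant $4\kappa$. Take $p^0=(e_A,e_A)$, $p^1=(e_B,e_B)$, $w_i=1$ and $z_i=1/\epsilon$.

Both corners have weight $1/\epsilon$. The points $(0,0)$ and $(e_A+e_B,0)$ have weight at most $1$. The only remaining point with $K>0$ is $(e_A+e_B,e_A+e_B)$, whose weight is $e^{-4\kappa\tau}\epsilon^{-2}\le1$.

*Case 3: an observed motif with pairs $p^l=(\alpha^l,\beta^l)$, $l=0,1$, at distance at least $3$.* Add $Q_r+\alpha^l\to Q_{\rm pass}+\beta^l$ with rate constant $\epsilon^{3-|\alpha^l|}/\alpha^l!$. Reaching the end of the chain counts as failure. Take $w_i=\epsilon$ and $z_i=1$.

The two added propensities are $O(\epsilon)$ on the box, so (7) equals

$$(1+O(\epsilon))\sum_{l=0,1}\epsilon^{3+|x|-|\alpha^l|}\binom{x}{\alpha^l}\mathbf 1\{u=x-\alpha^l+\beta^l\}.$$

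This is $(1+O(\epsilon))\epsilon^3$ at both corners and $O(\epsilon^4)$ elsewhere.

This proves (i). For (ii), the clock alone would finish within $\epsilon$ of time $1$ with probability at least $1/2$. Given this event, the coin outcomes and the passage that realize $p^0$ each have probability at least $\epsilon^{O(1)}$. ∎

In Case 1, the reaction either fires at most once or has a propensity growing at most linearly in the number of firings, by the exclusion in Section 1.1. The program is therefore non-explosive, and the expected number of firings up to time $1+\epsilon$ is $O(1)$.

### C.3 Evaluating a Circuit

We first describe the ideal program assuming that the law in Lemma 8(i) is exact.

**Negation and copying.** Two of the first three coordinates of $\mathbf v$ agree. Lemma 8 therefore supplies registers $(c,c,c)$ or $(1-c,c,c)$, with $c$ a uniform bit. In particular, it supplies a pair $(c,c)$.

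Given a register $a$, the test $[a+c=1]$ leaves $1-a$ in the other register of the pair. We can thus negate a bit, and obtain $(1-c,c,c)$ in either case. The test $[a+(1-c)=1]$ then leaves two copies of $a$. Each test succeeds with probability $1/2$, whatever the value of $a$.

**Tables.** Write the circuit using maps $\gamma:\{0,1\}^2\to\{0,1\}^2$ and constants, with each wire used at most once. This increases its size by at most a constant factor. A *table* for $\gamma$ consists of ten registers. They hold two independent uniform bits $u,u'$ and the four two-bit values

$$\gamma(u\oplus\sigma,u'\oplus\sigma'),\qquad\sigma,\sigma'\in\{0,1\}.$$

To prepare a table, toss four fair coins $c_{uu'}$ and make eleven copies of each. Using one copy of each, test $[\sum c_{uu'}=1]$. On success, the index $(u,u')$ of the nonzero coin is uniform. Into each table register, merge one copy of every $c_{uu'}$ for which that register should equal $1$. The procedure uses $O(1)$ shared bits, and its tests succeed with constant probability.

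**Evaluation.** Produce $\xi$ by fair coins. To apply $\gamma$ to registers $a,a'$, take a fresh table and count

$$a+u+2U\qquad\text{and}\qquad a'+u'+2U'.\tag{8}$$

Each of $2U$ and $2U'$ is obtained by merging $L$ fresh pairs $(c,c)$. Thus $U$ and $U'$ are independent Binomial$(L,1/2)$ variables.

The parities of the counts are $\sigma=a\oplus u$ and $\sigma'=a'\oplus u'$. The program branches on them and moves the table entry indexed by $(\sigma,\sigma')$ to the output wires. This entry equals $\gamma(a,a')$. The branches then rejoin.

The law of $u+2U$ is unimodal, and its largest mass is at most $L^{-1/2}$. Shifting it by one changes it by at most this amount. Replacing the counts one at a time shows that their joint law with $\xi$ is within $O(FL^{-1/2})$ of a law under which they are independent of $\xi$.

Finally, the *read-out* counts each register holding a bit of $f(\xi)$, and the program enters a state with no reactions. Let $X_1$ be the register holding $g(\xi)$, and let $\mathrm{Dec}(Y)$ be the result of the read-out.

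### C.4 Proof of Part (a)

Prepare all $O(FL)$ pairs and tables before the evaluation. Attempt each of them on fresh species until it succeeds, at most $R$ times, and move the result to designated registers. Choose the parameters in the following order.

1. Take $L$ so that $FL^{-1/2}$ is a small multiple of $\eta$.
2. Take $\epsilon$ so that $FL\epsilon$ is a small multiple of $\eta$.
3. Take $R=\epsilon^{-O(1)}\log(FL/\eta)$. By Lemma 8(ii), all preparations then succeed except with probability a small multiple of $\eta$.
4. The number $S$ of instructions is now fixed. Take $\Gamma$ to be a large multiple of $S/(\eta\epsilon^2)$. This controls the coupling error and the probability of an unpunctual stage.
5. Each instruction has mean duration at most $1$. Take $T$ to be a large multiple of $S/\eta$, so that the program finishes by time $T$ except with probability a small multiple of $\eta$.

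All parameters are polynomial in $F$ and $1/\eta$.

Different attempts use disjoint hidden species. Given the observed trajectory of a successful and punctual preparation, the resulting pairs and tables are therefore independent. Each is within $O(\epsilon)$ of its exact law, since the tests that build a table condition on an event of constant probability.

Together with Section C.3, this shows that the observed trajectory before the read-out is independent of the output registers, and that these have the law of $(f(\xi),g(\xi))$, up to a total error that is a small multiple of $\eta$.

Define $\mathrm{Sim}(v)$ as follows. Simulate the ideal program up to the read-out, overwrite the registers of $f$ with $v$, continue, and return the observed trajectory. The preceding paragraph gives the required bound on the joint law.

To bound its running time, abort the simulation at an unpunctual stage or after a sufficiently large polynomial number of events. By Markov's inequality, this adds only a small multiple of $\eta$ to the error. Polynomially many digits of the jump times can be sampled with exponentially small additional error. ∎

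### C.5 Proof of Part (b)

Take $L=0$ and make only one attempt at each table. The program then has $S=O(F)$ instructions.

Let $y$ be the trajectory on which every preparation succeeds, every count (8) equals $1$, and the read-out returns $v$. Use holding time $1$ for moves and for second exits of probes. Use holding time $1/\Gamma$ for first exits and for every state of a motif stage. In Case 3, leave the stage from $Q_\Gamma$. Every stage then lasts exactly time $1$. Let $T$ be one plus the last jump time.

With exact shared bits, the remaining prescribed outcomes have probability at least $2^{-O(S)}$. Given these outcomes, $\xi$ is uniform on $f^{-1}(v)$, because $a+u=1$ has probability $1/2$ for either value of $a$. By Lemma 8(i), a choice $\epsilon=\eta\,2^{-O(S)}$ makes the ideal filter accurate to $\eta/2$.

It remains to compare the real and ideal filters along $y$. Each unnormalized filter is a product of at most $S$ kernels. After removing factors independent of the hidden state, these are as follows.

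- The kernels of a move are stochastic and differ by $O(e^{-\Gamma})$.
- A second exit multiplies by $e^{-\Gamma x_A}$ in the real program and by $\mathbf 1\{x_A=0\}$ in the ideal one.
- A first exit removes one molecule with weight $x_Ae^{-x_A}$ in both programs.
- A motif stage has kernel $K$ in both programs.

All row sums are at most $1$. In Case 3, this holds because they have the form $ae^{-a}$. The two products therefore differ by $O(Se^{-\Gamma})$ in $\ell^1$.

The ideal product does not depend on $\Gamma$. Its mass is at least $\epsilon^{O(S)}$, as one sees by following a single consistent hidden path through the corners $p^0$ or $p^1$. Taking $\Gamma$ to be a large multiple of $S\log(1/\epsilon)$ makes the real mass positive and brings the normalized filters within $\eta/2$ of each other. ∎

## Appendix D. Proof of Theorem 7

Given $\mathbf H$, put $L=k^6$, $\ell=k^{18}$ and $T=(m+1)\ell$. Build the cascade

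$$C_{m\ell}\to\dots\to C_2\to C_1\to Y,$$

and call $C_{i\ell}$ *entry $i$*.

Two competing unit-rate reactions make a fair choice, and a tree of splittings turns one molecule into any prescribed list of molecules. We can thus add the following independent sources, each starting from one molecule.

- For each column $j$, one source delivers a molecule to every entry $i$ with $\mathbf H_{ij}=1$. It does so with probability $1/4$, and otherwise degrades.
- For each entry, $L$ sources each deliver two molecules with probability $1/2$, and otherwise degrade.
- A final source chooses a fair bit $b$. If $b=1$, it becomes an inert molecule $X_1$. If $b=0$, it splits into $m$ molecules, the $i$th of which reaches entry $i$ with probability $1/2$ and otherwise degrades.

There are $O(k^7)$ delivered molecules. Given all choices, each has mean delivery time $O(k)$.

Let $N_i$ be the number delivered to entry $i$, and put $\sigma_i=N_i\bmod2$. If $b=1$, then $\sigma=\mathbf He\bmod2$, with $e$ as in LPN. If $b=0$, then $\sigma$ is uniform and independent of $\mathbf H$. Also, $X_1(T)=b$ with probability $1-o(1)$.

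**The observation determines $b$.** A molecule delivered to entry $i$ reaches $Y$ after a further independent Gamma$(i\ell,1)$ time. By the Markov and Chebyshev inequalities, its arrival time is within $\ell/2$ of $i\ell$ except with probability $O(k/\ell)$. A union bound shows that $Y$ determines $\sigma$ with probability $1-o(1)$.

With probability $1-o(1)$, the vector $e$ has weight at most $0.26k$. There are at most $2^{0.83k}=o(2^m)$ vectors of such weight. Checking whether $\sigma$ is the image of one of them under $\mathbf H$ therefore determines $b$ with probability $1-o(1)$.

**The observation can be simulated from $\sigma$.** Condition on the choices of the first and third kinds of source. Then

$$N_i=\sigma_i+2(r_i+U_i),\qquad 0\le r_i\le k,$$

where the $U_i$ are independent Binomial$(L,1/2)$ variables.

The Gamma densities above are unimodal and bounded by $O(\ell^{-1/2})$. Shifting one by $t$ changes it by $O(t\ell^{-1/2})$ in total variation. Condition on all delivery times and then average. Setting these times to zero changes the joint law of $(\mathbf H,b,Y)$ by $O(k^8\ell^{-1/2})=O(1/k)$. Setting all $r_i$ to zero changes it by a further $O(mkL^{-1/2})=O(1/k)$.

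The resulting trajectory can be sampled from $\sigma$ alone in polynomial time. The argument of Corollary 6, with LPN in place of $\Phi$, now gives (3). ∎
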